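# What the Deep Multivariate Probit Model Learns from Finitely Many Monte Carlo Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Multivariate Probit Model (DMVP) is trained on the logarithm of an average over $M$ Monte Carlo samples. Its analysis bounds the error of this average at fixed parameters. We ask instead which parameters the training objective selects, and answer for data with $l\to\infty$ entities driven by $k$ latent factors. If $1\ll M\ll l^{k/2}$, then under a mild condition on the loadings the learned covariance has the right factor space but in general the wrong size. Its limit solves an explicit convex problem, and for weak correlations it is the true covariance multiplied by $1+2/k$. If $k\ge2$ and $M\gg l^{k/2}$, learning is consistent. With one factor there is a third phase. For a common latent correlation $\rho<1/2$, the mean relative variance of the likelihood estimate vanishes once $M\gg l^{1/2}$, yet the threshold for consistency is $M=l^{1-\rho+o(1)}$. We determine the bias in between exactly. None of the results requires a constraint on the rank of the fitted covariance.

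## 1. Introduction

The multivariate probit model describes correlated binary responses, such as the presence of many species at one site. Chen, Xue & Gomes (2018) made it trainable on GPUs. Their DMVP draws $M$ samples from a residual normal distribution, averages a product of one-dimensional normal CDFs over them, and ascends the logarithm of the average. They bound the relative variance of this average. They then train with $M=100$ on up to $l=100$ entities, and read the learned residual covariance as a description of how the entities interact.

This reading needs a guarantee that a variance bound does not give. The residual distribution is both the model being learned and the source of the samples. Training can therefore raise its objective by making that distribution a better sampler and a worse model. For a fixed number of entities, this effect disappears as $M\to\infty$ (Lee, 1995; Chérief-Abdellatif et al., 2025). That theory does not say how large $M$ must be relative to $l$, or what is learned when $M$ is smaller.

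We determine **the model that DMVP learns when the number of entities and the number of samples grow together.** With $k$ latent factors: **(1)** We identify the limit of the learned parameters for $1\ll M\ll l^{k/2}$. It does not depend on $M$, so adding samples within this range does not remove the bias. **(2)** We prove consistency for $M\gg l^{k/2}$ and $k\ge2$, with no logarithmic loss. **(3)** For $k=1$ we find an intermediate phase caused by rare values of the factor, and compute its extent and its bias.

**Preview of results:** Suppose all pairs of entities have latent correlation $0.2$. In the limit, DMVP learns (a) a correlation between $0.33$ and $0.41$ if $1\ll M\ll l^{1/2}$; (b) the correlation $0.25$ if $M=l^{0.6}$; and (c) the true correlation if $M=l^{\gamma}$ with $\gamma\ge0.8$.

## 2. Preliminaries

### 2.1. Notations

We write $\Phi$ for the standard normal CDF, $\phi$ for the standard normal density in any dimension, and $q_{m,S}$ for the density of $N(m,S)$ on $\mathbb R^k$. We set $\kappa(m,S)=\mathrm{KL}(\phi\,\|\,q_{m,S})$. The symbol $\preceq$ is the positive semidefinite order, and $|\cdot|$ is the Euclidean norm. Angle brackets average over entities, as in $\langle r^2\rangle=\frac1l\sum_j r_j^2$. Limits are taken as $l\to\infty$, with $k$ fixed and $M=M_l$.

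### 2.2. Deep Multivariate Probit Model

For $w\in\mathbb R^l$ and labels $y\in\{-1,1\}^l$, let $p_w(y)=\prod_j\Phi(y_jw_j)$. A residual distribution $Q=N(\hat\mu,\hat\Sigma)$ defines the label distribution $P_Q=E_{w\sim Q}[p_w]$. If the data have law $P^*$, stochastic gradient training with fresh samples optimizes

$$L_M(Q)=E\log\Big(\frac1M\sum_{i=1}^M p_{w^{(i)}}(Y)\Big),\tag{1}$$

where $Y\sim P^*$ and the $w^{(i)}\sim Q$ are all independent. We study this population objective, so every bias below persists with unlimited data. We first fix the contextual input; Section 3.3 treats several inputs.

**The data.** The true model is a DMVP with mean $\mu$ and residual covariance $\Sigma=BB^T$, where $B\in\mathbb R^{l\times k}$ has rows $b_j^T$. That is,

$$U\sim N(0,I_k),\qquad w(U)=\mu+BU,\qquad Y\mid U\sim p_{w(U)}.$$

The pairs $(\mu_j,b_j)$ lie in the support of a compactly supported law $\nu$ of pairs $(a,b)$, and their empirical distribution converges weakly to $\nu$. We assume $\nu(b=0)=0$ and $\int bb^Td\nu\succ0$. Let $\beta$ and $\bar\beta$ be the minimum and maximum of $|b|$ on the support.

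**The learner.** Let $\mathcal Q_l$ be the set of all $N(\hat\mu,\hat\Sigma)$ with $|\hat\mu_j|\le K$ and $\hat\Sigma_{jj}\le K$ for every $j$. Here $K$ is any constant that is large enough in terms of $\nu$. Let $\hat Q$ be any maximizer of (1) over $\mathcal Q_l$. All results also hold if the rank of $\hat\Sigma$ is capped at any value $\ge k$, because the competitors in our proofs have rank $k$.

**Convergence.** For $w\sim Q_l$, write

$$w=\mu+Bv+r,\qquad B^Tr=0.\tag{2}$$

We write $Q_l\rightsquigarrow(m,S)$ if $v$ converges in law to $N(m,S)$ and $E\langle r^2\rangle\to0$. This implies

$$|\hat\mu-\mu-Bm|^2=o(l),\qquad\|\hat\Sigma-BSB^T\|_{\rm tr}=o(l),$$

whereas the nonzero eigenvalues of $BB^T$ are of order $l$. Consistency means $\hat Q\rightsquigarrow(0,I)$. Any other limit changes the distribution of the labels themselves, since we show in the Appendix that

$$Q_l\rightsquigarrow(m,S)\quad\Longrightarrow\quad\liminf\mathrm{KL}(P^*\|P_{Q_l})\ge\kappa(m,S).\tag{3}$$

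## 3. What End-to-End Learning Converges To

### 3.1. Learning Below the Sampling Threshold

The Fisher information per entity about the factor is

$$J(u)=\int\iota(a+b^Tu)\,bb^T\,d\nu(a,b),\qquad\iota(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}.$$

For $m\in\mathbb R^k$ and $S\succ0$, define

$$G(m,S)=\int\phi(u)\,(\det J(u))^{1/k}\,q_{m,S}(u)^{-2/k}\,du.\tag{4}$$

By Proposition 1 below, $G$ has a unique minimizer $(m_*,S_*)$.

**Theorem 1** *Assume that $k=1$, or that $\bar\beta^2\le k/4$, or that the symmetrized direction $\pm b/|b|$ has full support on the unit sphere. If $M\to\infty$ and $M/l^{k/2}\to0$, then $\hat Q\rightsquigarrow(m_*,S_*)$.*

**Main idea:** The labels locate $U$ to within $l^{-1/2}$, while the samples are about $M^{-1/k}$ apart. Below the threshold, the nearest sample dominates (1), and its distance from $U$ costs about $lM^{-2/k}\to\infty$. A wrong latent covariance costs only $O(1)$. The learner therefore chooses the best random codebook for $U$. The main work is to rule out every other residual distribution, including those of full rank.

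Up to a constant, $G=\int g^{1+2/k}q_{m,S}^{-2/k}$, where

$$g\propto\phi^{\,k/(k+2)}\big(\sqrt{\det J}\big)^{2/(k+2)}.$$

So DMVP learns the normal distribution closest, in Rényi divergence of order $1+2/k$, to a geometric mean of the true factor density and the Jeffreys prior. The next result describes the bias.

**Proposition 1** *Where it is finite, $G$ is strictly convex in $(S^{-1}m,S^{-1})$. It has a unique minimizer $(m_*,S_*)$, with the following properties.*

*(a) $\displaystyle S_*\succeq\frac{1+2/k}{1+2\bar\beta^2}\,I$ and $\displaystyle\frac{k}{\operatorname{tr}S_*^{-1}}\ge\frac{k+2}{k+2\bar\beta^2}$.*

*(b) If $\nu$ varies so that $\bar\beta\to0$ and the means stay bounded, then $(m_*,S_*)\to(0,(1+2/k)I)$.*

*(c) If $k=1$ and $\nu$ is a point mass at $(a,b)$, then $S_*\le3/(1+(1-2/\pi)b^2)$.*

By (a), $S_*\ne I$ whenever $\bar\beta<1$, and every direction is inflated when $\bar\beta^2<1/k$. By (b), a weak single factor is learned with three times its variance. By (c), a very strong factor is deflated.

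### 3.2. Learning Above the Sampling Threshold

**Theorem 2** *Let $k\ge2$, or let $k=1$ and $\beta\ge1$. If $M/l^{k/2}\to\infty$, then $\mathrm{KL}(P^*\|P_{\hat Q})\to0$. If also $\log M=o(l)$, then $\hat Q\rightsquigarrow(0,I)$.*

The analytical bound of Chen et al. (2018, equation (11)) contains $\det(2\Sigma+I)^{1/2}$ multiplied by a product over entities that can be exponential in $l$. In our setting $\det(2\Sigma+I)^{1/2}\asymp l^{k/2}$. Theorems 1 and 2 show that, for $k\ge2$, this determinant alone is the scale at which learning becomes consistent. With one factor it can be too optimistic.

**Theorem 3** *Let $k=1$ and $\log M/\log l\to\gamma\in(1/2,\infty)$. Then $\hat Q\rightsquigarrow(0,s_\gamma)$ and $\mathrm{KL}(P^*\|P_{\hat Q})\to\kappa(0,s_\gamma)$, where*

$$s_\gamma=\max\Big\{1,\ \frac1{\gamma(1+\beta^2)}\Big\}.$$

The exponent has a simple source. If the samples have latent variance $s$, then $U$ lies beyond all of them with probability about $M^{-s}$. Such a data point costs about $lM^{-s\beta^2}$. The learner takes the smallest $s\ge1$ for which the product does not grow polynomially. All proofs are in the Appendix.

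### 3.3. Contextual Data

Suppose the input $x$ takes finitely many values, with fixed probabilities $\lambda_x>0$. Each input has its own true mean and its own law $\nu_x$, and $B$ is shared. The feature network can fit each mean freely, and $\hat\Sigma$ is shared. The objective is then a weighted sum of objectives (1), and the lemmas of the Appendix apply to each term. The three theorems follow with $G$ replaced by $\sum_x\lambda_xG_x(m_x,S)$, which is strictly convex in $((S^{-1}m_x)_x,S^{-1})$. In the proof of Proposition 1(a), $\pi$ becomes a joint law of $(x,u)$.

## 4. Other Related Work

The decomposition behind DMVP appears in econometrics as the simulator of Stern (1992). Objective (1) is the importance weighted bound (Burda et al., 2016) with the prior as proposal. Lee (1995) analyzes the bias of maximum simulated likelihood. Chérief-Abdellatif et al. (2025) prove consistency and efficiency for maximizers of importance weighted bounds. Both keep the model fixed as $M$ grows. Theorem 1 shows that this consistency is not uniform in the number of entities.

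In growing dimension, Daudel et al. (2023) study the gap of the bound under weight collapse. Stringer & Bilodeau (2022) show that fixed quadrature rules fail to approximate the likelihood as the number of responses grows. These results concern the value of an approximation, while ours concern its maximizer. Cui & Xu (2026) prove consistency of the exact marginal likelihood estimator when both the data size and $l$ grow. They find nearly flat directions aligned with the loadings, and these are the directions in which our bias occurs.

The exponent $k/(k+2)$ and the random coding integral come from quantization theory (Zador, 1982; Cohort, 2004). The determinant weight for locally quadratic distortions appears in Li et al. (1999). Bhattacharyya et al. (2018) replace a log-average over samples by its largest term. Thiede & Brahma (2019) show that a nearest-sample loss dilates the learned density. Our first lemma adapts the Rényi divergence bounds for mixtures of Haussler & Opper (1997) and Kolchinsky & Tracey (2017). To our knowledge, the limit of the simulated likelihood maximizer, the matching threshold, and the intermediate phase are new.

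## 5. Example: Equally Correlated Entities

Let $k=1$ and $(\mu_j,b_j)=(a,b)$ for all $j$. This is also the classical random-intercept probit model, with latent correlation $\rho=b^2/(1+b^2)$. A limit $(m,S)$ has correlation $\hat\rho=Sb^2/(1+Sb^2)$. Table 1 follows from Theorems 1 and 3 and Proposition 1.

| Number of samples | Learned correlation |
|---|---|
| $1\ll M\ll l^{1/2}$ | $\dfrac{3\rho}{1+4\rho}\le\hat\rho\le\dfrac{3\rho}{1+(3-2/\pi)\rho}$ |
| $M=l^\gamma$, $\ 1/2<\gamma<1-\rho$ | $\hat\rho=\dfrac{\rho}{\rho+\gamma}$ |
| $M=l^\gamma$, $\ \gamma>1/2$ and $\gamma\ge1-\rho$ | $\hat\rho=\rho$ |

*Table 1.* The three phases for equally correlated entities.

In the first phase $\hat\rho<0.9$, however close $\rho$ is to one. In the second phase the variance of the likelihood estimate gives no warning. At the true parameters, its relative variance averaged over $Y\sim P^*$ is at most

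$$\frac1M\sum_y\frac{E[p_{w(U)}(y)^2]}{P^*(y)}\le\frac1M\sum_y\sup_up_{w(u)}(y)=\frac1M\sum_{n=0}^l\binom ln\Big(\frac nl\Big)^n\Big(1-\frac nl\Big)^{l-n}.$$

By Stirling's formula this is $O(\sqrt l/M)\to0$. Thus even the exact second-moment bound of Chen et al. (2018, equation (9)) vanishes on average, while the learned correlation is wrong.

## 6. Conclusion

With too few samples, DMVP fits a codebook for the latent factors in place of their distribution. The transition occurs at $M\asymp l^{k/2}$, and a single weak factor delays consistency further. Our results are asymptotic and concern global maximizers of the population objective, so they do not measure the bias in any particular experiment. We have not determined the limit inside the window $M\asymp l^{k/2}$, or when $k$ grows with $l$.

## 7. Appendix

### 7.1. Basic Facts

Constants $c,C>0$ do not depend on $l$, and $l$ is large enough that $B^TB\succeq clI$. Let $Q_{m,S}=N(\mu+Bm,BSB^T)$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. In (2), $E|v|^2$ and $E\langle r^2\rangle$ are bounded uniformly over $\mathcal Q_l$.

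**Divergences.** For $0<t\le1/2$, let

$$d_t(x,z)=-\frac1t\log\sum_{y=\pm1}\Phi(yx)^{1-t}\Phi(yz)^t,$$

and let $d_0$ be its limit, the KL divergence. Put $D_t(w,w')=\sum_jd_t(w_j,w_j')$. Rényi divergences increase with their order $1-t$, so

$$d_t(x,z)\ge\sum_{y=\pm1}\big(\sqrt{\Phi(yx)}-\sqrt{\Phi(yz)}\big)^2\ge(\Phi(x)-\Phi(z))^2.\tag{5}$$

Hence $D_t\ge H^2$, where $H(w,w')=(\sum_j(\Phi(w_j)-\Phi(w'_j))^2)^{1/2}$ is a metric. For bounded $x$, the last term of (5) is at least $c\min\{1,(x-z)^2\}$. For bounded $x$ and $|x-z|\le1$, Taylor expansion gives

$$d_t(x,z)=\big(\tfrac{1-t}2\,\iota(x)+O(|x-z|)\big)(x-z)^2.\tag{6}$$

The function $-(\log\Phi)''$ is decreasing with values in $(0,1)$ (Sampford, 1953), and it equals $2/\pi$ at zero. Therefore

$$-2<(\log\iota)''<-(1-2/\pi),\qquad d_0(x,z)\le\tfrac12(x-z)^2.\tag{7}$$

Also $\partial_zd_0=(\Phi(z)-\Phi(x))\,\iota(z)/\phi(z)$, and $c\le\iota(z)/\phi(z)\le C(1+|z|)$. Thus

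$$d_0(x,z)\le C(1+|x|+|z|)(x-z)^2\max_{z'\text{ between }x\text{ and }z}\phi(z').\tag{8}$$

**The objective.** Let $R_i=p_{w^{(i)}}(Y)/p_{w(U)}(Y)$, and define

$$\mathcal E(Q)=-E\log\sum_iR_i,\qquad\mathcal R(Q)=E\log P^*(Y)-L_M(Q).$$

Then $\mathcal R=\mathcal E+\log M-\mathcal I$, where $\mathcal I$ is the mutual information of $U$ and $Y$. So $\hat Q$ minimizes both $\mathcal E$ and $\mathcal R$. By Jensen's inequality, $\mathcal R(Q)\ge\mathrm{KL}(P^*\|P_Q)$. Since $Y$ is the sign vector of $w(U)$ plus standard normal noise,

$$\mathcal I\le\tfrac12\log\det(I+B^TB)=O(\log l).$$

**Normal distributions.** For any normal vector $X$, centered or not, and any $\tau>0$,

$$\Pr(|X|^2\le\tau)\le e\,(1+2E|X|^2/\tau)^{-1/2}.\tag{9}$$

Indeed, a coordinate $X_1\sim N(a,\sigma^2)$ satisfies

$$Ee^{-\lambda X_1^2}=(1+2\lambda\sigma^2)^{-1/2}e^{-\lambda a^2/(1+2\lambda\sigma^2)}\le(1+2\lambda EX_1^2)^{-1/2}.$$

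Multiply over principal coordinates and apply Markov's inequality with $\lambda=1/\tau$.

We also use the following *escape property*. If $(m,S)$ leaves every compact subset of $\mathbb R^k\times\{S\succ0\}$, then along a subsequence $q_{m,S}\to0$ locally uniformly off a hyperplane. To see this, suppose first that the least eigenvalue $\sigma^2$ tends to zero. Pass to limits of its unit eigenvector $e$ and of $e^Tm\in[-\infty,\infty]$. Off the limiting hyperplane, $q_{m,S}\le C\sigma^{-k}e^{-c/\sigma^2}$ locally. (If $\sigma=0$, there is locally no mass at all.) In the remaining cases, either $\det S\to\infty$, or $S$ is bounded and $|m|\to\infty$, and the claim is immediate.

*Proof of (3).* The map $\Psi(v)=\int b\,(2\Phi(a+b^Tv)-1)\,d\nu$ has a positive definite Jacobian, so it is injective. The statistic $\langle bY\rangle$ has conditional variance $O(1/l)$ given $w$. It therefore converges in law to the image under $\Psi$ of $N(m,S)$ when $Y\sim P_{Q_l}$, and to that of $N(0,I)$ when $Y\sim P^*$. Data processing and lower semicontinuity of KL give (3). ∎

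### 7.2. Proof of Proposition 1

Put $h=(\det J)^{1/k}$, a positive bounded function. For each $u$, $-\log q_{m,S}(u)$ is strictly convex in the natural parameters, and hence so is $q_{m,S}(u)^{-2/k}$. The integral $G$ is finite for $S\succ(2/k)I$. By Fatou's lemma and the escape property, $G$ is lower semicontinuous and has compact sublevel sets. This gives a unique minimizer, which we write as $(m,S)$. Let $\pi=e^{-V}$ be the probability density proportional to $\phi\,h\,q_{m,S}^{-2/k}$.

(a) Replace $S^{-1}$ by $S^{-1}-\eta ee^T$, for a vector $e$ and small $\eta>0$. Minimality gives

$$E_\pi\exp\big(-\tfrac\eta k(e^T(u-m))^2\big)\ge(1-\eta\,e^TSe)^{1/k}.$$

Subtract both sides from one, divide by $\eta$, and let $\eta\downarrow0$. Monotone convergence yields $E_\pi(u-m)(u-m)^T\preceq S$.

By the Cauchy–Binet formula,

$$\det J(u)=\frac1{k!}\int\det(b_1,\dots,b_k)^2\prod_{i=1}^k\iota(a_i+b_i^Tu)\,d\nu^{\otimes k}.$$

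The Hessian of the logarithm of a mixture is the weighted mean of the Hessians of the logarithms, plus a covariance matrix. So (7) gives $-\nabla^2\log h\preceq2\Gamma(u)$, where $\Gamma(u)$ is a weighted mean of matrices $bb^T$. In particular $\Gamma(u)\succeq0$ and $\operatorname{tr}\Gamma(u)\le\bar\beta^2$.

The same formula shows $|\nabla V|^2+\|\nabla^2V\|\le C(1+|u|^2)$. Since $\pi$ has second moments, integration by parts is justified. It gives $E_\pi(u-m)\nabla V^T=I$ and $E_\pi\nabla V\nabla V^T=E_\pi\nabla^2V$. The matrix Cauchy–Schwarz inequality now implies

$$S^{-1}\preceq E_\pi\nabla^2V\preceq I+2E_\pi\Gamma-\tfrac2kS^{-1}.$$

Move the last term to the left, and take the operator norm and the trace.

(b) The ratios $\iota(a+b^Tu)/\iota(a)$ are uniformly bounded. For each $u$ they tend to one uniformly on the support of $\nu$. Hence $h/h(0)$ is uniformly bounded and tends to one pointwise. Let $G_0(q)=\int\phi\,q^{-2/k}$. Hölder's inequality gives $\int\phi^{k/(k+2)}\le G_0(q)^{k/(k+2)}$ for every density $q$, with equality only for $q=q_{0,(1+2/k)I}$. Dominated convergence at this density gives $\limsup\min G/h(0)\le\min G_0$. By Fatou's lemma and the escape property, the minimizers stay in a compact set, and each of their limit points minimizes $G_0$.

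(c) Suppose $3/S<1+(1-2/\pi)b^2$. By (7),

$$V''\ge\lambda:=1+(1-2/\pi)b^2-2/S>1/S.$$

Then $\pi$ has Gaussian tails, so $G$ is finite and differentiable near $(m,S)$. Stationarity says that $\pi$ has mean $m$ and variance $S$. But a density $e^{-V}$ with $V''\ge\lambda$ has variance at most $1/\lambda$ (Brascamp & Lieb, 1976), and $1/\lambda<S$. ∎

### 7.3. Proof of Theorem 1

Put $\epsilon=M^{-1/k}$, $\ \theta=l\epsilon^2$, and $c_k=\frac12\Gamma(1+2/k)\,\omega_k^{-2/k}$, where $\Gamma$ is now Euler's function. For $q>0$ and $0\le t\le1/2$,

$$\int_0^\infty\exp\Big(-\frac{q\,\omega_k}{\sqrt{\det J}}\Big(\frac{2\tau}{1-t}\Big)^{k/2}\Big)d\tau=(1-t)\,c_k(\det J)^{1/k}q^{-2/k}.\tag{10}$$

The first lemma reduces the objective to the nearest sample.

**Lemma 1** *For every $Q\in\mathcal Q_l$, $\ \mathcal E(Q)\le E\min_iD_0(w(U),w^{(i)})$. If $M\le l^{k/2}$ and $0<t\le1/2$, then*

$$\mathcal E(Q)\ge(1-t)\,E\min_iD_t(w(U),w^{(i)})-C_t.$$

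*Proof.* Condition on $U$ and the samples, and write $D_{t,i}=D_t(w(U),w^{(i)})$. For the upper bound, keep only the term of $\sum_iR_i$ with the smallest $D_{0,i}$. For the lower bound, Jensen's inequality and $(\sum R_i)^t\le\sum R_i^t$ give

$$E_Y\log\sum_iR_i\le\frac1t\log\sum_ie^{-tD_{t,i}}\le-(1-t)\min_iD_{t,i}+\frac1t\log X,\tag{11}$$

where $X=\sum_ie^{-t^2H(w(U),w^{(i)})^2}$. It remains to bound $E\log X$.

On the ball $|u|\le n$ we have $H(w(u),w(u'))^2\ge e^{-Cn^2}l|u-u'|^2$. Given any $w\in\mathbb R^l$, let $u_0$ minimize $H(w(\cdot),w)$ on this ball. The triangle inequality gives $H(w(u),w)\ge\frac12H(w(u),w(u_0))$. Hence

$$\int_{|u|\le n}e^{-t^2H(w(u),w)^2}du\le C_te^{Cn^2}l^{-k/2}.$$

Let $A_n=\{n-1\le|U|<n\}$. Since $M\le l^{k/2}$, we get $E[X;A_n]\le C_te^{Cn^2}$. Jensen's inequality on each $A_n$ gives

$$E\log X\le\sum_n\Pr(A_n)\log\frac{C_te^{Cn^2}}{\Pr(A_n)}<\infty.\qquad\blacksquare$$

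The second lemma shows that variance outside the true factor space does not help.

**Lemma 2** *Let $M\to\infty$ and $Q_l\in\mathcal Q_l$. There is a subsequence and a function $q_\infty$ with the following properties. Either $q_\infty=0$, or $Q_l\rightsquigarrow(m,S)$ with $S\succ0$ and $q_\infty=q_{m,S}$. For almost every $u$, all $0<t\le1/2$ and all $\tau>0$,*

$$\limsup M\,Q_l\{w:D_t(w(u),w)\le\tau\theta\}\le\frac{q_\infty(u)\,\omega_k}{\sqrt{\det J(u)}}\Big(\frac{2\tau}{1-t}\Big)^{k/2}.$$

*Proof.* Fix $u,t,\tau$. Let $\Delta=w-w(u)$ and $\iota_j=\iota(w_j(u))$. All moments of $\langle\Delta^4\rangle$ are bounded, so $\Pr(\langle\Delta^4\rangle>1/\epsilon)=o(\epsilon^k)$. It therefore suffices to bound the probability of

$$\mathcal A=\{D_t(w(u),w)\le\tau l\epsilon^2,\ \langle\Delta^4\rangle\le1/\epsilon\}.$$

Split $\Delta=\Delta'+\Delta''$, where $\Delta''$ keeps the coordinates with $|\Delta_j|>\epsilon^{1/12}$. On $\mathcal A$, these form a fraction $O(\epsilon^{11/6})$ of all coordinates, by (5). Hölder's inequality and (6) then give, uniformly on $\mathcal A$,

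$$\langle|\Delta''|\rangle=O(\epsilon^{9/8}),\qquad\langle\Delta''^2\rangle=O(\epsilon^{5/12}),\qquad\langle\iota\,\Delta'^2\rangle\le\Big(\frac{2\tau}{1-t}+o(1)\Big)\epsilon^2.\tag{12}$$

In (2), $v-u=\langle bb^T\rangle^{-1}\langle b\Delta\rangle$, and $r$ is an orthogonal projection of $\Delta$. So on $\mathcal A$,

$$|v-u|\le C\epsilon,\qquad\langle r^2\rangle\le C\epsilon^{5/12}.\tag{13}$$

Choose a subsequence along which the mean and covariance of $v$ converge to $(m,S)$, and $E\langle r^2\rangle$ converges. There are three cases.

*$S$ is singular.* By (13) and the escape property, $\Pr(\mathcal A)=o(\epsilon^k)$ for $u$ off a hyperplane. Take $q_\infty=0$.

*$S\succ0$ and $\lim E\langle r^2\rangle>0$.* The functions $f_l(v)=E[\langle r^2\rangle\mid v]$ are nonnegative polynomials of degree at most two. Their means are bounded above and away from zero. A further subsequence thus converges to a nonzero polynomial $f$, and $f(u)>0$ for almost every $u$. For such $u$, apply (9) to the conditional law of $r$ given $v$. The second event in (13) has conditional probability $o(1)$, uniformly on the first, and the first has probability $O(\epsilon^k)$. Again take $q_\infty=0$.

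*$S\succ0$ and $E\langle r^2\rangle\to0$.* Then $Q_l\rightsquigarrow(m,S)$. Let $J_l=\langle\iota\,bb^T\rangle\to J(u)$, and set

$$v'=u+J_l^{-1}\langle\iota\,b\Delta\rangle=v+J_l^{-1}\langle\iota\,br\rangle.$$

This normal vector converges to $N(m,S)$, so its density converges uniformly to $q_{m,S}$. Apply Bessel's inequality to $\Delta'$, and the first bound of (12) to $\Delta''$. On $\mathcal A$ this gives

$$(v'-u)^TJ_l(v'-u)\le\Big(\frac{2\tau}{1-t}+o(1)\Big)\epsilon^2.$$

The volume of this ellipsoid gives the claim. ∎

The third lemma evaluates the competitors $Q_{m,S}$. Their samples are $w(v_i)$, with $v_i\sim N(m,S)$. Let $W_n(u)$ be the largest value of $D_0(w(u),w(v_i))$ among the $n$ points $v_i$ nearest to $u$. Put $s_0=2/k$ if $k\ge2$, and $s_0=2/(1+\beta^2)$ if $k=1$.

**Lemma 3** *Fix $m$, $S\succ0$ and $n$, and let $M\to\infty$.*

*(a) If $S\succ s_0I$, then $EW_n(U)=O(\theta)$ and*

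$$\limsup\theta^{-1}E\min_iD_0(w(U),w(v_i))\le c_kG(m,S).$$

*(b) If $k=1$, then $EW_n(U)\le l\,M^{-\min\{2,\,S(1+\beta^2)\}+o(1)}$.*

*Proof.* Write $q=q_{m,S}$, and let $\xi_n(u)$ be the distance from $u$ to its $n$-th nearest sample. Choose $x_0\ge1$ with $\Pr(|v_1|>x_0)\le1/2$. Bounding $q$ from below on the unit ball around $u$ gives

$$\Pr(\xi_1>x)\le\exp\big(-Mx^ke^{-C(1+|u|)}q(u)\big)\qquad\text{for }x\le|u|+x_0.\tag{14}$$

For larger $x$, this probability is at most $2^{1-M}\Pr(|v_1|>x-|u|)$. Now split the samples into $n$ blocks. Then $\xi_n$ is at most the largest of the $n$ nearest distances within blocks, so integration gives

$$E\xi_n(u)^2\le C\epsilon^2e^{C|u|}q(u)^{-2/k}.\tag{15}$$

By (7), $W_n\le Cl\xi_n^2$. If $k\ge2$ and $S\succ s_0I$, it follows that $EW_n(u)\le\theta F(u)$ with $\int\phi F<\infty$.

For $k=1$, fix $0<s<S$ and put $T=\sqrt{2s\log M}$. Let $\Omega$ be the event that each interval $[i/2,(i+1)/2]$, $i\in\mathbb Z$, that meets $[-T,T]$ contains at least $n$ samples. Each such interval has mass at least $M^{-s/S-o(1)}$. So $\Pr(\Omega^c)$ decays faster than any power of $M$. Since $E\xi_n(U)^4$ is bounded, so does $E[W_n(U);\Omega^c]/l$. On $\Omega$ we use (8) in two ranges.

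- If $|u|\le T$, then $\xi_n\le1/2$, and $W_n(u)\le Cl\,e^{C|u|-\beta^2u^2/2}\xi_n^2$.
- If $u>T$, the $n$ nearest samples lie in $[T-1,2u]$, and $W_n(u)\le Cl\,|u|^3e^{CT-\beta^2T^2/2}$. The case $u<-T$ is symmetric.

Together with (15), this yields

$$EW_n(u)\le\theta F(u)\mathbf 1\{|u|\le T\}+F_l'(u),$$

where $F(u)=Ce^{C|u|+u^2/S-\beta^2u^2/2}$, and the remainder satisfies $\int\phi F_l'\le lM^{-s(1+\beta^2)+o(1)}$. Integrating and letting $s\uparrow S$ proves (b). If $S>s_0$, choose $s\in(s_0,S)$. Then $\int\phi F<\infty$ and $\int\phi F'_l=o(\theta)$. The first claim of (a) now holds for all $k$.

Finally, let $Z(u)=\min_iD_0(w(u),w(v_i))\le W_1(u)$. By (6), $\limsup\Pr(Z(u)>\tau\theta)$ is at most the integrand of (10), with $t=0$ and $q=q(u)$. Bound (14) dominates the integral over $\tau$, apart from a term $O(M^{2/k}2^{-M})$. Hence

$$\limsup EZ(u)/\theta\le c_k(\det J(u))^{1/k}q(u)^{-2/k}.$$

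Apply the reverse Fatou lemma to $\min\{EZ(u)/\theta,F(u)\}$. The excess over $F$ has $\phi$-integral $o(1)$. ∎

*Proof of Theorem 1.* We first check that $S_*\succeq s_0I$ under each of the three hypotheses.

- Let $k=1$. Loadings with $|b|$ near $\beta$ give $J(u)\ge e^{-\beta^2u^2/2-o(u^2)}$. So $G(m_*,S_*)<\infty$ forces $S_*\ge2/(1+\beta^2)$.
- Let $k\ge2$ and $\bar\beta^2\le k/4$. Then Proposition 1(a) gives $S_*\succeq(2/k)I$.
- Let $k\ge2$, with directions of full support. For $\eta>0$ and a unit vector $e$, the matrix $\int_{|b^Te|<\eta|b|}bb^Td\nu$ is positive definite. Taking an $\eta/2$-net of the sphere shows that this holds uniformly in $e$. With $e=u/|u|$ we get $J(u)\succeq c_\eta e^{-(C+\eta\bar\beta|u|)^2/2}I$. Thus $\det J(u)\ge e^{-o(|u|^2)}$, and finiteness of $G$ forces $S_*\succeq(2/k)I$.

For $0<\eta<1$ we have $G(m_*,(1+\eta)S_*)\le(1+\eta)G(m_*,S_*)$, by pointwise comparison of the densities. Compare $\hat Q$ with $Q_{m_*,(1+\eta)S_*}$, apply Lemmas 1 and 3(a), and let $\eta\downarrow0$. This gives

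$$\limsup\mathcal E(\hat Q)/\theta\le c_kG(m_*,S_*).$$

Now take any subsequence, and a further one given by Lemma 2. We have

$$\theta^{-1}E\min_iD_t(w(U),w^{(i)})=\int\phi(u)\int_0^\infty\big(1-\hat Q\{D_t(w(u),\cdot)\le\tau\theta\}\big)^M\,d\tau\,du.$$

Since $\theta\to\infty$, Lemma 1, Fatou's lemma and (10) give

$$\liminf\mathcal E(\hat Q)/\theta\ge(1-t)^2c_k\int\phi\,(\det J)^{1/k}q_\infty^{-2/k}.$$

The right side is infinite if $q_\infty=0$. So $\hat Q\rightsquigarrow(m,S)$ along this subsequence, and letting $t\downarrow0$ shows $G(m,S)\le G(m_*,S_*)$. Uniqueness of the minimizer completes the proof. ∎

### 7.4. Proofs of Theorems 2 and 3

Above the threshold we need $\mathcal R$ to within $o(1)$. The next two lemmas bound it from each side.

**Lemma 4** *Let $s\ge1$, $M\to\infty$ and $v_i\sim N(0,sI)$. If $EW_n(U)\to0$ for each fixed $n$, then $\limsup\mathcal R(Q_{0,sI})\le\kappa(0,sI)$.*

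*Proof.* Write $q=q_{0,sI}$, so that $\phi/q\le s^{k/2}$. Let $n\to\infty$ so slowly that $n=o(M)$ and $EW_n(U)\to0$. Given the samples, choose an index $\mathsf i$ uniformly among the $n$ nearest neighbors of $U$. Let $\alpha_i$ be the probability that $\mathsf i=i$, given the samples.

Compare the law of $(\mathsf i,U,Y)$ with a second law. In it, $\mathsf i$ is uniform on $\{1,\dots,M\}$, the law of $U$ given $\mathsf i$ is unchanged, and $Y\sim p_{w(v_{\mathsf i})}$. Data processing and the chain rule give

$$\mathcal R(Q_{0,sI})=E\,\mathrm{KL}\Big(P^*\,\Big\|\,\frac1M\sum_ip_{w(v_i)}\Big)\le E[A\log A]+EW_n(U),$$

where $A=M\alpha_1$ and $EA=1$. We show that $A$ is bounded in $L^2$ and converges in $L^1$ to $\phi(v_1)/q(v_1)$. This implies $E[A\log A]\to\kappa(0,sI)$.

For the $L^2$ bound, add two independent points $u,u'\sim q$. Then $EA^2$ is at most $s^k(M/n)^2$ times the probability that $v_1$ is among the $n+1$ nearest neighbors of both $u$ and $u'$ in the enlarged set. We use Stone's lemma (Devroye et al., 1996, Chapters 5 and 11): in a finite subset of $\mathbb R^k$ with distinct pairwise distances, each point is among the $n+1$ nearest neighbors of at most $C_k(n+1)$ others. By exchangeability, the probability is at most $C_k^2(n+1)^2/M^2$.

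For convergence, condition on $v_1$ and fix $0<\eta<1$. Define $x\to0$ by $Mq(v_1)\omega_kx^k=(1-\eta)n$. For $|u-v_1|\le x$, the number of other samples within distance $x$ of $u$ is binomial with mean $(1-\eta+o(1))n$. It is less than $n$ with probability $1-o(1)$, uniformly in $u$. By Fubini's theorem and Markov's inequality,

$$A\ge(1-\eta)\phi(v_1)/q(v_1)-o_P(1).$$

As $\eta$ is arbitrary, $E(\phi(v_1)/q(v_1)-A)_+\to0$. Both variables have mean one, so convergence in $L^1$ follows. ∎

**Lemma 5** *Let $\log M=o(l)$, $Q_l\in\mathcal Q_l$ and $\mathcal R(Q_l)=O(1)$. Every subsequence has a further subsequence along which $Q_l\rightsquigarrow(m,S)$, with $S\succ0$ and $\kappa(m,S)\le\liminf\mathcal R(Q_l)$.*

*Proof.* Let $\Lambda=\frac1M\sum_ip_{w^{(i)}}(Y)/P^*(Y)$, so that $E\Lambda=1$ and $\mathcal R=-E\log\Lambda$. Put $\delta=(\log(Ml)/l)^{1/2}\to0$. Call sample $i$ *far* if $H(w(U),w^{(i)})^2>\delta l$. Let $\mathcal G$ be the event that every far sample has $R_i\le e^{-\delta l/2}$, and that $p_{w(U)}(Y)/P^*(Y)\le e^{\delta l/4}$.

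A far sample has $E_YR_i^{1/2}\le e^{-\delta l/2}$, so the first condition fails with probability at most $Me^{-\delta l/4}$. The positive part of $\log(p_{w(U)}(Y)/P^*(Y))$ has mean at most $\mathcal I+1=o(\delta l)$. Hence $\Pr(\mathcal G)\to1$.

For a compact $\mathcal C\subset\mathbb R^k$, let

$$\mathcal N(\mathcal C)=\{w:H(w(u),w)^2\le\delta l\text{ for some }u\in\mathcal C\}.$$

On $\mathcal G\cap\{U\in\mathcal C\}$, the far samples contribute at most $e^{-\delta l/4}$ to $\Lambda$, and the others lie in $\mathcal N(\mathcal C)$. Since $Y$ is independent of the samples,

$$E[\Lambda;\mathcal G,U\in\mathcal C]\le Q_l(\mathcal N(\mathcal C))+o(1).$$

Take finitely many disjoint compact sets $\mathcal C_a$, with $\pi_a=\Pr(U\in\mathcal C_a)>0$ and $\pi_0=1-\sum_a\pi_a$. Apply Jensen's inequality on each event $\mathcal G\cap\{U\in\mathcal C_a\}$ and on the remainder. This gives

$$\liminf\mathcal R(Q_l)\ge\sum_a\pi_a\log\frac{\pi_a}{\limsup Q_l(\mathcal N(\mathcal C_a))}+\pi_0\log\pi_0.\tag{16}$$

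The event $\langle w^4\rangle\le\delta^{-1/2}$ has $Q_l$-probability $1-o(1)$. On its intersection with $\mathcal N(\mathcal C)$, some $u\in\mathcal C$ has $\langle\min\{1,(w-w(u))^2\}\rangle=O(\delta)$. By Cauchy–Schwarz, $\langle(w-w(u))^2\rangle=O(\delta^{1/4})$. On this intersection, therefore, $\langle r^2\rangle=O(\delta^{1/4})$ and $\operatorname{dist}(v,\mathcal C)=O(\delta^{1/8})$.

Inequality (16) holds along every subsequence. With the unit ball as the only set $\mathcal C$, it shows that $Q_l(\mathcal N(\mathcal C))$ stays bounded away from zero. Then (9) forces $E\langle r^2\rangle\to0$. Pass to a subsequence along which $v\to N(m,S)$. The portmanteau theorem gives $\limsup Q_l(\mathcal N(\mathcal C))\le N(m,S)(\mathcal C)$ for every compact $\mathcal C$.

KL divergence is the supremum of its values on finite partitions, and the cells of a partition can be approximated from inside by compact sets. So (16) yields $\kappa(m,S)\le\liminf\mathcal R(Q_l)$. A singular $S$ would make this divergence infinite. ∎

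*Proof of Theorem 2.* Here $s_0\le1$ and $\theta\to0$. For $1<s<2$, Lemmas 3(a) and 4 give $\limsup\mathcal R(\hat Q)\le\kappa(0,sI)$. Letting $s\downarrow1$ shows that $\mathrm{KL}(P^*\|P_{\hat Q})\le\mathcal R(\hat Q)\to0$. If $\log M=o(l)$, Lemma 5 gives $\hat Q\rightsquigarrow(0,I)$. ∎

*Proof of Theorem 3.* For $s_\gamma<s<2$, Lemma 3(b) gives $EW_n(U)\to0$ under $Q_{0,s}$. By Lemma 4, $\limsup\mathcal R(\hat Q)\le\kappa(0,s_\gamma)$. By Lemma 5, every subsequence has a further one along which $\hat Q\rightsquigarrow(m,S)$ and

$$\kappa(m,S)=\tfrac12\big(\log S+(1+m^2)/S-1\big)\le\kappa(0,s_\gamma).$$

If $s_\gamma=1$, or if $S\ge s_\gamma$, this forces $(m,S)=(0,s_\gamma)$. It remains to exclude $S<s_\gamma=1/(\gamma(1+\beta^2))$.

In that case choose $S<s_1<s_2<s_3<s_\gamma$ and $\beta'>\beta$ with $\gamma s_3(1+\beta'^2)<1$. Put $T_2=\sqrt{2s_2\log M}$ and $T_3=\sqrt{2s_3\log M}$. For some $c>0$, a positive fraction of the entities have $c<|b_j|<\beta'$. Since $\hat Q\rightsquigarrow(m,S)$, all but $o(l)$ of them satisfy $\hat\Sigma_{jj}\le s_1b_j^2$. Call this set $\mathcal J$. By flipping the signs of labels, we may assume $b_j>0$ on $\mathcal J$.

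For $j\in\mathcal J$,

$$\Pr\big(\max_iw_j^{(i)}>b_jT_2\big)\le M^{1-s_2/s_1+o(1)}\to0.$$

So with probability $1-o(1)$, at least half of the $j\in\mathcal J$ have $w_j^{(i)}\le b_jT_2$ for every $i$. The event $U>T_3$ is independent of this, and has probability $M^{-s_3-o(1)}$. When both occur and $l$ is large, each such $j$ satisfies

$$\Phi(-w_j^{(i)})\ge\Phi(-b_jT_2)\ge4\Phi(-w_j(U)),\qquad\Phi(-b_jT_2)\ge M^{-s_2\beta'^2-o(1)}.$$

By the first inequality of (5), $d_{1/2}(w_j(U),w_j^{(i)})\ge\frac14\Phi(-b_jT_2)$. Summing over these $j$ gives

$$\min_iD_{1/2}(w(U),w^{(i)})\ge lM^{-s_3\beta'^2}.$$

Given $U$ and the samples, the quantity $-E_Y\log(\frac1M\sum_iR_i)$ is always nonnegative, by Jensen's inequality. By the first inequality of (11) with $t=1/2$, it is also at least $\min_iD_{1/2}(w(U),w^{(i)})-\log M$. Its mean is $\mathcal R(\hat Q)+\mathcal I$. Therefore

$$\mathcal R(\hat Q)+\mathcal I\ge M^{-s_3-o(1)}\big(lM^{-s_3\beta'^2}-\log M\big)=l^{\,1-\gamma s_3(1+\beta'^2)+o(1)}.$$

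The right side grows polynomially, while the left side is $O(\log l)$. This contradiction proves $\hat Q\rightsquigarrow(0,s_\gamma)$. The limit of the KL divergence follows from (3) and $\mathrm{KL}(P^*\|P_{\hat Q})\le\mathcal R(\hat Q)$. ∎
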